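# Reaching Phase Patterns under State Constraints in the Penrose–Fife Phase-field Model

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 93B05, 80A22, 93C20, 35K59.

*Keywords.* Approximate controllability, state constraints, phase transitions, phase-field models.

**Abstract.** For a bistable Penrose–Fife model with a nondegenerate latent heat, we show that an arbitrarily weak heat source in an arbitrarily small region can, given enough time, turn a pure phase into any two-phase pattern, up to a prescribed error and within pointwise state constraints. The spinodal temperature must lie strictly between the temperature bounds, and the sets on which the two phases are prescribed must be a large enough multiple of the interface thickness apart. Both requirements are necessary, the second up to the constant, even for unrestricted controls. On domains with simple Neumann spectrum, two scalar controls suffice.

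## 1 Introduction

We ask which states can be reached in the system

$$\phi_t=\kappa\Delta\phi-s_0'(\phi)-\frac{\lambda(\phi)}{T},\tag{1}$$

$$T_t=-M\Delta\Big(\frac1T\Big)-\lambda(\phi)\phi_t+v,\tag{2}$$

posed in $Q=\Omega\times(0,t^*)$ over a bounded smooth domain $\Omega\subset\mathbb R^3$, together with

$$\frac{\partial T}{\partial n}=-\alpha(T-w),\qquad\frac{\partial\phi}{\partial n}=0\qquad\text{on }\partial\Omega\times(0,t^*),\tag{3}$$

$$\phi(\cdot,0)=\phi_0,\qquad T(\cdot,0)=T_0.\tag{4}$$

This is the model of Penrose and Fife [17] for an order parameter $\phi$ and the absolute temperature $T$. The constants $\kappa,M,\alpha$ are positive, and interfaces have thickness of order $\sqrt\kappa$.

Its optimal control was first studied by Sprekels and Zheng [22]. Horn, Sokolowski and Sprekels [11] added the constraints

$$K_1\le T\le K_2,\qquad K_3\le\phi\le K_4\qquad\text{in }Q,\tag{5}$$

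and derived an optimality system for a cost that includes the distance of $\phi(t^*)$ from a target. See [7] for the control of sharp interfaces in this model, and [4] for recent work on state constraints in parabolic systems. Optimality conditions do not tell whether the target can be approached at all. That is the question treated here.

For systems of Caginalp type, controllability to trajectories by one localized control was studied in [1], without state constraints. Prescribed phase targets are reached in [3] by controls that act in the phase equation throughout the domain. For scalar equations of bistable type, the global results with localized or boundary controls in [9, 13, 19, 21] have steady states as targets, and under constraints a small diffusivity creates barriers [21]. Our targets are arbitrary patterns, in general far from any steady state, and the small diffusivity is what makes them reachable.

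Let $s_0$ and $\lambda$ be smooth on an open interval containing $[K_3,K_4]$. Fix a working temperature $\bar T=1/\bar u$, and put

$$f(\phi,u)=-s_0'(\phi)-\lambda(\phi)u.$$

The following hypotheses are in force throughout.

**(H1)** $f(\cdot,\bar u)$ has consecutive zeros $\phi_-<\phi_m<\phi_+$, with $f_\phi(\phi_\pm,\bar u)<0<f_\phi(\phi_m,\bar u)$.

**(H2)** $\lambda\ne0$ on $[\phi_-,\phi_m]$.

**(H3)** $0<K_1<\bar T<K_2$ and $K_3<\phi_-<\phi_+<K_4$.

On $[\phi_-,\phi_m]$ we have $f=\lambda(\phi)(g(\phi)-u)$, where $g=-s_0'/\lambda$. Let $\phi_{sp}$ maximize $|g-\bar u|$ on this interval. Then $u_{sp}=g(\phi_{sp})$ is the inverse spinodal temperature of the phase $\phi_-$. The decisive condition is

**(SP)** $\quad 1/K_2<u_{sp}<1/K_1$.

For example, if $s_0'=\phi^3-\phi-\bar u$ and $\lambda=1$, then $u_{sp}=\bar u-2/(3\sqrt3)$. Logarithmic potentials and nonconstant $\lambda$ are allowed, and no smallness is assumed for $\lambda$, $1/M$ or $\Omega$.

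Under (SP) we prove the following. Starting from the pure phase $(\phi_-,\bar T)$, a weak localized source can in large time bring $\phi$ within $\delta$ of $\phi_+$ on one set and of $\phi_-$ on another, without violating (5). The two sets are arbitrary, provided that they are $R\sqrt\kappa$ apart, where $R$ depends on $\delta$ but not on $\kappa$. At a melting temperature, the same holds for a class of two-phase initial states.

The proof carries the sample to the unstable state $\phi_m$ and then follows an orbit that leaves it. The first part uses the known technique of moving along steady states [9, 18]. It is also known that instability amplifies small perturbations into phase patterns [6, 15]. What has to be shown is that the orbits leaving $\phi_m$ come close to *every* pattern at the optimal scale, and that the latent heat released on the way barely changes the temperature.

We write $Q_t=\Omega\times(t-1,t)$, $\langle z\rangle$ for the mean over $\Omega$, and $\Delta$ for the Neumann Laplacian. Solutions are taken in the parabolic Sobolev class $W^{2,1}_6$. The corresponding trace space for pairs with zero normal derivatives is denoted by $\mathbb B\subset W^{5/3,6}(\Omega)^2$. We use four standard facts [12, 14, 16, 20].

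- **(F1)** $W^{2,1}_2(Q_t)\subset L^6(Q_t)$. Functions in $W^{2,1}_6(Q_t)$ and their spatial gradients are Hölder continuous.
- **(F2)** Let $z_t-\nu\Delta z=F$, with $0<\nu\le\nu_0$, and let $1<q<\infty$. Then
$$\|z_t\|_{L^q(Q_t)}+\nu\|z\|_{L^q(t-1,t;W^{2,q})}\le C\big\||F|+|z|\big\|_{L^q(Q_t\cup Q_{t-1})},$$
with $C$ independent of $\nu$. This is maximal regularity after a cutoff and the substitution $t\mapsto\nu t$.
- **(F3)** For $0<h\le1$, the kernel of $e^{h\Delta}$ is at most $Ch^{-3/2}e^{-|x-y|^2/(Ch)}$. Moreover,
$$\sqrt h\,\|\nabla e^{h\Delta}z\|_\infty+h\|\Delta e^{h\Delta}z\|_\infty\le C\|z\|_\infty,\qquad\|e^{h\Delta}z-z\|_\infty\le C\sqrt h\operatorname{Lip}z.$$
- **(F4)** After $\phi_t$ is eliminated from (2), the principal part is triangular with positive diagonal. For fixed $\kappa$ and insulated boundary, the linearizations therefore have maximal $L^6$ regularity. The nonlinear problem is locally well posed, and on compact time intervals its solutions depend continuously on the initial value in $\mathbb B$ and on $v\in L^6$.

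Section 2 formulates the control problem and gives the necessary conditions. Sections 3 and 4 construct the orbits, first for $\kappa=0$ and then for $\kappa>0$. The controllability theorems are proved in Section 5.

## 2 The Control Problem

The heat source will take its values in a real linear space $\mathcal V\subset C^\infty(\overline\Omega)$. We call $\mathcal V$ *separating* if no nonzero sum of at most two Neumann eigenfunctions is orthogonal to $\mathcal V$ in $L^2(\Omega)$.

**Control Problem (CP)**

Given $\delta>0$ and nonempty sets $E_+,E_-\subset\overline\Omega$, find $t^*$ and $v$ with these properties:

1. $v$ is a finite sum $\sum v_i(t)\chi_i(x)$ with $\chi_i\in\mathcal V$ and $v_i\in C_0^\infty(0,t^*)$, and $\|v\|_{L^\infty(Q)}+\|v\|_{L^2(Q)}\le\delta$.
2. The solution of (1)–(4) with insulated boundary, that is with $w=T$, exists on $[0,t^*]$ and obeys (5).
3. $|\phi(\cdot,t^*)-\phi_\pm|\le\delta$ on $E_\pm$, and $|T(\cdot,t^*)-\bar T|\le\delta$ on $\overline\Omega$.

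**Remarks:**

- Nothing is assumed about the regularity or topology of $E_\pm$, and these sets may depend on $\kappa$.
- Hypothesis (H2) cannot simply be omitted. If $\lambda(\phi_m)=0$, then $f(\phi_m,u)=0$ for all $u$, and no control takes $\phi$ across $\phi_m$.

Separating spaces can be very small.

**Proposition 1** *Let $\omega\subset\Omega$ be open and nonempty. Then $C_0^\infty(\omega)$ is separating. If all Neumann eigenvalues of $\Omega$ are simple, it contains a separating subspace of dimension two.*

**Proof:** A finite sum of eigenfunctions is analytic in $\Omega$, which gives the first claim. Now let $e_i\neq e_j$ be members of an eigenbasis, and consider

$$(\chi_1,e_i)(\chi_2,e_j)-(\chi_1,e_j)(\chi_2,e_i)$$

on the Fréchet space of smooth pairs $(\chi_1,\chi_2)$ supported in a fixed closed ball in $\omega$. This continuous polynomial is nonzero, because $e_i$ and $e_j$ are linearly independent on the ball. By Baire's theorem, some pair makes all these determinants nonzero. If the spectrum is simple, the span of this pair is separating. □

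The spectrum is simple for generic smooth domains [10]. The next result shows what no control can do.

**Proposition 2** *Let $(\phi,T)$ solve (1)–(4) for arbitrary controls $v,w$, with $\phi_0=\phi_-$, and let (5) hold.*

*(i) If (SP) fails, then $\phi\le\phi_{sp}<\phi_m$ in $Q$.*

*(ii) If $\kappa\le1$, then $|\nabla\phi|\le C/\sqrt\kappa$, with $C$ independent of $\kappa,t^*,v,w$. Hence condition 3 of (CP) with $\delta\le(\phi_+-\phi_-)/4$ forces $\operatorname{dist}(E_+,E_-)\ge\sqrt\kappa/C'$, with $C'$ equally independent.*

**Proof:** If (SP) fails and $1/K_2\le u\le1/K_1$, then $u_{sp}-u$ vanishes or has the sign of $u_{sp}-\bar u$. Since $f(\phi_{sp},\bar u)<0$, we get $f(\phi_{sp},u)\le0$. Thus $\phi_{sp}$ is a supersolution of (1), which proves (i).

For (ii), extend $\phi$ by $\phi_-$ to negative times. Both $\phi$ and $\phi_t-\kappa\Delta\phi$ are bounded because of (5). Duhamel's formula on $(t-1,t)$ and (F3) give the gradient bound. □

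## 3 Patterns without Interfacial Energy

From now on we use $u=1/T$ and $X=(\phi,u)$. The insulated system is

$$\phi_t-\kappa\Delta\phi-f(\phi,u)=0,\qquad u^{-2}u_t-M\Delta u-\lambda(\phi)\phi_t+v=0.\tag{6}$$

Homogeneous Neumann conditions are always understood, for $\kappa=0$ on $u$ only. The constraints say that $X$ takes values in $\mathcal Y=[K_3,K_4]\times[1/K_2,1/K_1]$. We put $\rho=\bar u^{-2}$ and $X_m=(\phi_m,\bar u)$.

Let $\mathcal V$ be separating. Since constants are eigenfunctions, $\mathcal V$ contains some $\chi$ with $\int_\Omega\chi=1$. We remove the latent heat by the scalar feedback

$$v=k\chi\langle u-\bar u\rangle.\tag{7}$$

Poincaré's inequality gives $|\int\chi\eta-\langle\eta\rangle|\le C\|\nabla\eta\|_2$. So there is $k_0>0$ such that, for $0<k\le k_0$,

$$M\|\nabla\eta\|_2^2+k\langle\eta\rangle\int_\Omega\chi\eta\ \ge\ \frac M2\|\nabla\eta\|_2^2+\frac k2\langle\eta\rangle^2.\tag{8}$$

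Fix such a $k$, and let $\mathcal P_\kappa(X)$ denote the pair of left sides of (6) with (7) inserted. In Sections 3 and 4, constants may depend on $k$, but never on $\kappa$ or on the pattern.

We also fix $c,d,r_0>0$ as follows. The intervals $I_j=[\phi_j-d,\phi_j+d]$, $j\in\{-,m,+\}$, are disjoint and lie in $(K_3,K_4)$. Whenever $|u-\bar u|\le r_0$,

- $1/K_2<u<1/K_1$;
- $f_\phi\ge2c$ on $I_m$ and $f_\phi\le-2c$ on $I_\pm$;
- the zeros of $f(\cdot,u)$ in $[\phi_--d,\phi_++d]$ lie in the interiors of the $I_j$.

For $\kappa=0$, a limit studied in [8], the phase equation is an ordinary differential equation at each point. We let the points leave $\phi_m$ one after another, as a slowly moving plane passes them. Only a thin layer then releases latent heat at any given time.

**Proposition 3** *There are $\gamma,C>0$ such that, with $\varpi(t)=\min\{1,e^{\gamma t}\}$, the following holds for every sufficiently small $r>0$ and suitable $t_1,C_r>0$ depending on $r$. Let $p:\overline\Omega\to[-1,1]$ be Lipschitz, with $|\{|p|<1\}|\le r^{12}$. Then $\mathcal P_0(\phi^0,u^0)=0$ has a solution on $\Omega\times\mathbb R$ such that*

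$$\|u^0-\bar u\|_{W^{2,1}_6(Q_t)}\le r\varpi(t),\qquad|\phi^0-\phi_m|+|\phi^0_t|\le C\varpi(t),\tag{9}$$

$$\phi_--Cr\le\phi^0\le\phi_++Cr,\qquad|\phi^0(x,t_1)-\phi_\pm|\le Cr\ \text{ if }p(x)=\pm1,\tag{10}$$

$$\operatorname{Lip}\phi^0(\cdot,t)+\operatorname{Lip}\phi^0_t(\cdot,t)\le C_r(1+\operatorname{Lip}p)\quad\text{for }t\le t_1.\tag{11}$$

**Proof:** Put $\varepsilon=r^{12}$ and $\theta(x)=(x_1-\min_{\overline\Omega}x_1)/\varepsilon\ge0$. Define the space-time regions

$$\Sigma_m=\{t<\theta(x)\},\qquad\Sigma_\pm=\{t>\theta(x),\ p(x)=\pm1\}.$$

Let $B$ be the set of $\eta$ with $\partial_n\eta=0$ and $\|\eta\|_{W^{2,1}_6(Q_t)}\le r\varpi(t)$ for all $t$. The exponent $\gamma\le c/2$ will be fixed in Step 2. Constants $C$ in this proof do not depend on $r$ or $p$.

*Step 1:* For $\eta\in B$, let $\phi=\phi[\eta]$ solve

$$\phi_t=f(\phi,\bar u+\eta),\qquad\phi(x,\theta(x))=\phi_m+d\,p(x),$$

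forward and backward in time. For small $r$, the interval $I_m$ is backward invariant and $[\phi_--Cr,\phi_++Cr]$ is forward invariant. If $p(x)=\pm1$, the forward solution enters $I_\pm$ within a bounded time and remains there. The flow contracts at rate $2c$, backward in $I_m$ and forward in $I_\pm$. As $|\eta|\le Cr\varpi$, it follows that

$$|\phi-\phi_j|\le C(e+r\varpi)\quad\text{on }\Sigma_j,\qquad\text{where }e(x,t)=\exp(-c|t-\theta(x)|).\tag{12}$$

The response of $\phi$ to $\eta$ is not small compared with $\eta$, so we isolate its linear part. Let $a_j=-f_\phi(\phi_j,\bar u)$ and $\lambda_j=\lambda(\phi_j)$. Let $S_jz$ be the bounded solution on $\mathbb R$ of $y'+a_jy=z$. Then $S_j$ is a convolution whose kernel is bounded by $\exp(-2c|t|)$. It uses past values for $j=\pm$ and future values for $j=m$. Put

$$\mathcal N_jz=\lambda_j^2(S_jz)'=\lambda_j^2(z-a_jS_jz),\qquad\mathcal N\eta=\sum_j1_{\Sigma_j}\mathcal N_j(1_{\Sigma_j}\eta).$$

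For $z\in L^2(\mathbb R)$ and $y=S_jz$ we have $\int zy'=\int(y')^2\ge0$, whatever the sign of $a_j$. Hence $\mathcal N$ is bounded on $L^2(\Omega\times\mathbb R)$ and

$$(\mathcal N\eta,\eta)\ge0.\tag{13}$$

On $\Sigma_j$, by (12), the function $\psi=\phi-\phi_j$ satisfies $\psi_t+a_j\psi=-\lambda_j\eta+O(e+r^2\varpi)$. Variation of constants from $t=\theta(x)$ gives

$$\psi=-\lambda_jS_j(1_{\Sigma_j}\eta)+O(e+r^2\varpi).$$

Inserting this into the equation, and using $\lambda(\phi)=\lambda_j+O(|\psi|)$, we find that

$$\mathcal R[\eta]:=\lambda(\phi)\phi_t+\mathcal N\eta$$

is $O(e+r^2\varpi)$ on each $\Sigma_j$. Up to a null set, the rest of $\Omega\times\mathbb R$ lies in $\{|p|<1\}\times(0,\infty)$, and $\mathcal R[\eta]$ is bounded there. Finally, $\|e(\cdot,t)\|_6\le C\varepsilon^{1/6}\varpi(t)$. Since $\varepsilon^{1/6}=r^2$, we obtain

$$\|\mathcal R[\eta]\|_{L^6(Q_t)}\le Cr^2\varpi(t).\tag{14}$$

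*Step 2:* We invert

$$\mathcal L\eta=\rho\eta_t-M\Delta\eta+k\chi\langle\eta\rangle+\mathcal N\eta.$$

By (8) and (13), $\|\eta\|\le C\|\mathcal L\eta\|$ in $L^2(\Omega\times\mathbb R)$. The equation then bounds $\eta$ in $W^{2,1}_2(\Omega\times\mathbb R)$. These estimates hold on the whole segment joining $\mathcal L$ to $\rho\partial_t-M\Delta+1$, so $\mathcal L$ is an isomorphism between these spaces.

Let $m_\tau(t)=\exp(-2\gamma|t-\tau|)$. We have

$$|m_\tau(t)-m_\tau(t')|\le2\gamma|t-t'|\exp(2\gamma|t-t'|)\,m_\tau(t').$$

The kernel bound for $S_j$ therefore gives $\|\mathcal L(m_\tau\eta)-m_\tau\mathcal L\eta\|\le C\gamma\|m_\tau\eta\|$. We fix $\gamma$ so small that this term can be absorbed. Then

$$\|m_\tau\eta\|\le C\|m_\tau\mathcal L\eta\|\tag{15}$$

for all $\tau$ and all $\eta$ with $\sup_t\|\eta\|_{W^{2,1}_2(Q_t)}<\infty$. In particular, $\mathcal L$ is injective on this class.

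Suppose that $\|G\|_{L^6(Q_t)}\le\varpi(t)$ for all $t$. Truncate $G$ in time and solve $\mathcal L\eta=G$. By (15), $\|\eta\|_{L^2(Q_t)}\le C\varpi(t)$. The operator $\mathcal N$ preserves bounds of this form in every $L^q$. We apply (F2) with $q=2$, then (F1), then (F2) with $q=6$, and remove the truncation. This gives a solution $\mathcal L^{-1}G$ with

$$\|\mathcal L^{-1}G\|_{W^{2,1}_6(Q_t)}\le C\varpi(t).\tag{16}$$

*Step 3:* The pair $(\phi[\eta],\bar u+\eta)$ solves $\mathcal P_0=0$ if $\eta$ is a fixed point of

$$\eta\longmapsto\mathcal L^{-1}\Big(\mathcal R[\eta]+\big(\rho-(\bar u+\eta)^{-2}\big)\eta_t\Big).$$

By (14) and (16), the image has norm at most $Cr^2\varpi(t)$ in $W^{2,1}_6(Q_t)$. So $B$ is mapped into itself for small $r$.

The set $B$ is convex, and compact for locally uniform convergence. If $\eta_n\to\eta$ in $B$, then $\mathcal R[\eta_n]\to\mathcal R[\eta]$ locally uniformly, and $\partial_t\eta_n\rightharpoonup\eta_t$ locally in $L^6$. The injectivity of $\mathcal L$ then identifies every limit point of the images, so the map is continuous. The Schauder–Tychonoff theorem provides a fixed point. With $t_1=\max\theta+c^{-1}\log(1/r)$, Step 1 gives (9) and (10).

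For (11), note that

$$|\phi^0(x,\theta(x))-\phi^0(y,\theta(x))|\le d\,|p(x)-p(y)|+C|\theta(x)-\theta(y)|,$$

and that $u^0$ is uniformly Lipschitz in $x$ by (F1). Gronwall's lemma gives the bound for $\phi^0$ on $[0,t_1]$. For $t<0$ both solutions lie in $I_m$, where the backward flow contracts, so the bound persists. The bound for $\phi^0_t$ follows from $\phi^0_t=f(\phi^0,u^0)$. □

## 4 Patterns with Positive Interfacial Energy

The solution above was defined partly backward in time, so adding $\kappa\Delta\phi$ is a singular perturbation. To reach the scale $\sqrt\kappa$, we need estimates in the maximum norm that are uniform in $\kappa$. We begin with a known type of multiplier bound, proved by the method of [5].

**Proposition 4** *For $0<\kappa\le1$ and $\Phi\in C^3([0,\infty))$,*

$$\|\Phi(-\kappa\Delta)\|_{L^\infty\to L^\infty}\le C\max_{j\le3}\ \sup_{y\ge0}\ e^y|\Phi^{(j)}(y)|.$$

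**Proof:** Normalize the maximum to be $1$. The even function $e^{z^2/2}\Phi(z^2)$ is bounded in $W^{3,1}(\mathbb R)$. Fourier inversion gives

$$\Phi(-\kappa\Delta)=\int_{\mathbb R}a(\tau)\cos\big(\tau\sqrt{-\kappa\Delta}\big)e^{\kappa\Delta/2}\,d\tau,\qquad|a(\tau)|\le C(1+|\tau|)^{-3}.$$

Split the kernel of $e^{\kappa\Delta/2}$ with pole $y$ over the shells $n\sqrt\kappa\le|x-y|<(n+1)\sqrt\kappa$. By (F3), the $n$-th piece has $L^2$ norm at most $C\kappa^{-3/4}e^{-n^2/C}$. The cosine operator does not increase this norm. By finite propagation speed, it keeps the support in a ball of radius $(n+1+|\tau|)\sqrt\kappa$.

The Cauchy–Schwarz inequality and summation over $n$ now bound the $L^1\to L^1$ norm of $\cos(\tau\sqrt{-\kappa\Delta})e^{\kappa\Delta/2}$ by $C(1+|\tau|)^{3/2}$. Integration in $\tau$ and duality finish the proof. □

For $Y=(\psi,\eta)$ and $Z=(F,G)$ we introduce

$$|Y|_t=\|\psi\|_{L^\infty(Q_t)}+\|\psi_t\|_{L^6(Q_t)}+\kappa\|\psi\|_{L^6(t-1,t;W^{2,6})}+\|\eta\|_{W^{2,1}_6(Q_t)},$$

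$$[Z]_t=\|F\|_{L^\infty(Q_t)}+\|G\|_{L^6(Q_t)}.$$

The spatial derivatives enter (6) linearly. Hence, if $X,\tilde X$ have values in $\mathcal Y$ and are bounded in $|\cdot|_t$, then

$$\big[(\mathcal P_\kappa'(X)-\mathcal P_\kappa'(\tilde X))Y\big]_t\le C\,|X-\tilde X|_t\,|Y|_t.\tag{17}$$

The next result is a variant of the Lyapunov–Perron construction. It needs no spectral gap, because the solution is allowed to decay more slowly than the data.

**Proposition 5** *For every sufficiently small $\beta>0$ there is $C$ such that, for all sufficiently small $\kappa$, the equation $\mathcal P_\kappa'(X_m)Y=Z$ on $\Omega\times(-\infty,0)$ has a solution depending linearly on $Z$, with*

$$\sup_{t\le0}e^{-\beta t}|Y|_t\le C\sup_{t\le0}e^{-2\beta t}[Z]_t.$$

**Proof:** Normalize the supremum on the right to be $1$, and extend $Z$ by zero to $t>0$. With $b=f_\phi(X_m)>0$ and $\ell=\lambda(\phi_m)$, the system is

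$$\psi_t-\kappa\Delta\psi-b\psi+\ell\eta=F,\qquad\rho\eta_t-M\Delta\eta+k\chi\langle\eta\rangle-\ell\psi_t=G.\tag{18}$$

*Step 1:* The means $\langle\psi\rangle,\langle\eta\rangle$ solve an ordinary differential system with characteristic polynomial $(\sigma-b)(\rho\sigma+k\langle\chi\rangle)+\ell^2\sigma$. Its roots have opposite signs. If $2\beta$ is below the positive root, the bounded solution is $O(e^{2\beta t})$. We subtract the means and move the feedback term to the right side. It remains to solve (18) with $k=0$ for data of mean zero.

*Step 2:* Let $\mu_1$ be the first positive eigenvalue of $-\Delta$. On the eigenspace of $\mu\ge\mu_1$, put $s=b-\kappa\mu$. The characteristic polynomial is

$$P(\sigma)=(\sigma-s)(\rho\sigma+M\mu)+\ell^2\sigma.\tag{19}$$

For $\kappa\le M/(2\rho)$ it is negative at $-M\mu/\rho$ and at $-M\mu/(2\rho)$. So it has real roots $\sigma_-<\sigma_+$, and the numbers $A_\pm=\rho\sigma_\pm+M\mu$ satisfy $A_-<0$ and $A_+>M\mu/2$. From $A_+A_-=\rho P(-M\mu/\rho)=-\ell^2M\mu$ we get $|A_-|\le2\ell^2$. The equation $P(\sigma_+)=0$ reads

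$$\sigma_+=\zeta s,\qquad\zeta=\frac{A_+}{A_++\ell^2},\qquad\text{so that}\quad0<\zeta_0\le\zeta<1,\quad1-\zeta\le\frac C\mu.\tag{20}$$

The causal fundamental solution is $\sum_\pm\Pi_\pm e^{\sigma_\pm t}1_{t>0}$, where

$$\Pi_\pm=\frac{\pm1}{A_+-A_-}\begin{pmatrix}A_\pm&-\ell\\ \ell\sigma_\pm&\sigma_\pm-s\end{pmatrix}.$$

Since $|s|+|\sigma_\pm|\le C\mu$, these matrices are uniformly bounded. The first row of $\Pi_+$ is $(1,0)+O(1/\mu)$, and that of $\Pi_-$ is $O(1/\mu)$.

Choose a smooth $\xi:\mathbb R\to[0,1]$ with $\xi(s)=0$ for $s\le4\beta/3$ and $\xi(s)=1$ for $s\ge5\beta/3$. Subtracting a homogeneous solution, we obtain another fundamental solution,

$$\mathcal G_\mu(t)=\Pi_-e^{\sigma_-t}1_{t>0}+\Pi_+e^{\sigma_+t}\big(1_{t>0}-\xi(s)\big).$$

*Step 3:* Let $\beta\le\zeta_0b/4$. If $\xi(s)\ne1$, then $\sigma_+\le5\beta/3$. If $\xi(s)\ne0$, then $\sigma_+\ge7\beta/6$. For $s\ge b/2$ this follows from $\zeta\ge\zeta_0$. For $s<b/2$ we have $\mu>b/(2\kappa)$, so that $\zeta\ge7/8$ when $\kappa$ is small.

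Put $\Gamma(t)=e^{11\beta t/6}$ for $t>0$ and $\Gamma(t)=e^{\beta t}$ for $t<0$. Then $|\mathcal G_\mu(t)|\le C\Gamma(t)$. By (20),

$$|e^{\sigma_+t}-e^{st}|\le\frac C\mu\,|st|\max\{e^{st},e^{\zeta st}\}.$$

The right side is at most $C\Gamma(t)/\mu$ wherever $1_{t>0}\ne\xi(s)$. For $t>0\ge s$ this uses $\zeta\ge\zeta_0$, and in the other cases it uses $0<s\le b$ and the bounds on $\sigma_+$ just found. Thus the first row of $\mathcal G_\mu(t)$ is

$$\big(\Phi_t(\kappa\mu),0\big)+O\big(\Gamma(t)/\mu\big),\qquad\Phi_t(y)=e^{(b-y)t}\big(1_{t>0}-\xi(b-y)\big).$$

The error term defines an operator from $L^2$ to $H^2\subset L^\infty$ of norm at most $C\Gamma(t)$. The operator $\Phi_t(-\kappa\Delta)$ has norm at most $C\Gamma(t)$ on $L^\infty$. Indeed, Proposition 4 gives the bound $C(1+|t|)^3e^{4\beta t/3}$ for $t<0$ and $Ct^3e^{5\beta t/3}$ for $t\ge1$. For $0<t<1$ the operator equals $e^{bt}e^{t\kappa\Delta}(I-\xi(b+\kappa\Delta))$, and Proposition 4 applies to $\xi(b+\kappa\Delta)$.

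Define $Y$ by convolving $Z$ with $\mathcal G_\mu$ on each eigenspace. For $t\le0$,

$$\int_{-\infty}^0\Gamma(t-t')e^{2\beta t'}\,dt'\le Ce^{\beta t},$$

and therefore $\|\psi(t)\|_\infty+\|\eta(t)\|_2\le Ce^{\beta t}$. Now apply (F2) with $q=2$ to the first equation in (18), and then to the second. By (F1) this bounds $\eta$ in $L^6(Q_t)$. Repeating both applications with $q=6$ gives $|Y|_t\le Ce^{\beta t}$. □

**Proposition 6** *For every $\delta>0$ there are $R$ and $t_1$ with the following property. If $E_\pm\subset\overline\Omega$ are nonempty and $\operatorname{dist}(E_+,E_-)\ge R\sqrt\kappa>0$, then $\mathcal P_\kappa(X^\kappa)=0$ has a solution on $\Omega\times(-\infty,t_1]$ such that:*

- *its values lie in a compact subset of the interior of $\mathcal Y$;*
- *$\|X^\kappa-X_m\|_{W^{2,1}_6(Q_t)}\to0$ as $t\to-\infty$;*
- *condition 3 of (CP) holds at time $t_1$, with $\delta/2$ in place of $\delta$.*

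*The corresponding control (7) satisfies $\|v^\kappa\|_{L^\infty}+\|v^\kappa\|_{L^2}\le C_1\sqrt k$ on $\Omega\times(-\infty,t_1)$, with $C_1$ independent of $k$ and $\delta$ as well.*

**Proof:** Fix $r$ so small that the errors in (9) and (10) meet the first and third requirements with room to spare. From here on, constants may depend on $r$. Put $D=\operatorname{dist}(E_+,E_-)$. Since $D\le\operatorname{diam}\Omega$, a large $R$ forces $\kappa$ to be small.

*Step 1:* Let $N=\lceil|\Omega|r^{-12}\rceil$. One of the shells

$$\{x\in\Omega:\ iD/N<\operatorname{dist}(x,E_+)<(i+1)D/N\},\qquad0\le i<N,$$

has measure at most $r^{12}$. As a function of $\operatorname{dist}(x,E_+)$, let $p$ equal $1$ before this shell, equal $-1$ after it, and be affine across it. Then $p=\pm1$ on $E_\pm$ and $\operatorname{Lip}p\le2N/D$.

Take $(\phi^0,u^0)$ from Proposition 3. With $h=D\sqrt\kappa$, put $X^a=(\phi^a,u^0)$, where $\phi^a=e^{h\Delta}\phi^0$. We have $\sqrt h/D\le R^{-1/2}$ and $\kappa/h\le R^{-1}$. So (F3), (9) and (11) give, for $t\le t_1$,

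$$|\phi^a-\phi^0|+|\phi^a_t-\phi^0_t|\le C\min\{R^{-1/2},\varpi\},\qquad|\kappa\Delta\phi^a|\le CR^{-1}\varpi.$$

Fix $\beta\le\gamma/4$ as in Proposition 5. It follows that

$$[\mathcal P_\kappa(X^a)]_t\le CR^{-1/4}e^{2\beta t},\qquad|X^a-X_m|_t\le C\varpi(t).\tag{21}$$

*Step 2:* We construct a right inverse $\mathcal S$ of $\mathcal P_\kappa'(X^a)$ on $(-\infty,t_1]$ with

$$|\mathcal SZ|_t\le Ce^{\beta t}\|Z\|,\qquad\|Z\|:=\sup_{t\le t_1}e^{-2\beta t}[Z]_t.\tag{22}$$

Translate Proposition 5 to $(-\infty,t_0]$, with the weights $e^{\beta(t-t_0)}$ and $e^{2\beta(t-t_0)}$. By (17) and (21), the difference $\mathcal P_\kappa'(X^a)-\mathcal P_\kappa'(X_m)$ has norm at most $Ce^{\gamma t_0}$ between these weighted spaces. For a fixed, sufficiently negative $t_0$, a Neumann series gives a solution $Y_1$ on $(-\infty,t_0]$.

Multiply $Y_1$ by a smooth function of $t$ which equals $1$ for $t\le t_0-1$ and $0$ for $t\ge t_0$. What remains is an initial value problem on $[t_0-1,t_1]$, with zero initial value and a right side of size $C\|Z\|$. It has a solution $(\psi,\eta)$ for each $\kappa$, and we need a uniform bound.

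Let $n(t)$ be the supremum of $|\psi|+|\eta|$ up to time $t$, and take all norms over $\Omega\times(t_0-1,t)$. The first equation, Duhamel's formula and (F2) give

$$\|\psi\|_\infty^6+\|\psi_t\|_6^6+\kappa^6\|\psi\|_{L^6(W^{2,6})}^6\le C\|Z\|^6+C\int_{t_0-1}^tn^6\,dt'.$$

In the second equation, the leading coefficient $(u^0)^{-2}$ is uniformly Hölder continuous, and $\phi^a_t$ is bounded. Scalar maximal regularity and the preceding estimate give

$$\|\eta\|_\infty^6\le C\|\eta\|_{W^{2,1}_6}^6\le C\|Z\|^6+C\int_{t_0-1}^t\big(1+\|u^0_t(t')\|_{L^6(\Omega)}^6\big)n^6\,dt'.$$

Gronwall's lemma yields $n\le C\|Z\|$, and (22) follows.

*Step 3:* We look for $X^\kappa=X^a+\mathcal SZ$. The equation becomes

$$Z=-\mathcal P_\kappa(X^a)-\mathcal Q(Z),$$

where $\mathcal Q(0)=0$. A product of two terms of order $e^{\beta t}$ has order $e^{2\beta t}$. Thus (17) and (22) give

$$\|\mathcal Q(Z)-\mathcal Q(\tilde Z)\|\le C(\|Z\|+\|\tilde Z\|)\|Z-\tilde Z\|$$

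near zero. By (21), for large $R$ the contraction principle gives a solution with $|X^\kappa-X^a|_t\le CR^{-1/4}e^{\beta t}$. The three listed properties follow once $R$ is large enough.

*Step 4:* Put $\eta=u-\bar u$ and

$$\Psi(\phi)=-\int_{\phi_-}^\phi f(y,\bar u)\,dy,\qquad H(u)=\int_{\bar u}^u\frac{y-\bar u}{y^2}\,dy\ge0.$$

Test the equations (6) with $\phi_t$ and $\eta$, and add. The coupling terms cancel, and (8) gives

$$\frac d{dt}\int_\Omega\Big(\frac\kappa2|\nabla\phi|^2+\Psi(\phi)+H(u)\Big)+\|\phi_t\|_2^2+\frac M2\|\nabla\eta\|_2^2+\frac k2\langle\eta\rangle^2\le0.\tag{23}$$

Integrating from $-\infty$, we obtain

$$k\int_{-\infty}^{t_1}\langle\eta\rangle^2dt\le2|\Omega|\Big(\Psi(\phi_m)-\min_{[K_3,K_4]}\Psi\Big).$$

This is the $L^2$ bound for $v^\kappa=k\chi\langle\eta\rangle$. The pointwise bound follows from $|\eta|\le1/K_1$. □

## 5 Controllability under State Constraints

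It remains to bring the sample close enough to the orbit $X^\kappa$. Here $\kappa$ is fixed, and constants may depend on it. We use the classical stabilization of finitely many unstable modes [23].

**Proposition 7** *Let $X_*=(\phi_*,u_*)$ be an interior point of $\mathcal Y$ with $f(X_*)=0$ and $\lambda(\phi_*)\ne0$. There are a bounded finite-rank operator $\mathcal K:L^6(\Omega)^2\to\mathcal V$ and constants $r_*,\gamma_*,C_*>0$ with the following property.*

*Let $(\hat X,\hat v)$ solve (6) for $t\le t''$, with $\|\hat X-X_*\|_{W^{2,1}_6(Q_t)}\le r_*$ for these $t$. Let $t'<t''$ and $\|X'-\hat X(t')\|_{\mathbb B}\le r_*$. Then (6) with $v=\hat v+\mathcal K(X-\hat X)$ and $X(t')=X'$ has a solution on $[t',t'']$, and*

$$\|X(t)-\hat X(t)\|_{\mathbb B}\le C_*e^{-\gamma_*(t-t')}\|X'-\hat X(t')\|_{\mathbb B}.$$

**Proof:** On the eigenspace of $\mu\ge0$, the linearization of (6) at $X_*$ acts as a $2\times2$ matrix. Its upper right entry is $-\lambda(\phi_*)\ne0$. Its eigenvalues are the roots of (19), with $b,\ell,\rho$ evaluated at $X_*$. They are real and tend to $-\infty$ as $\mu\to\infty$. So the linearized system splits into a finite-dimensional part and an exponentially stable part.

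For fixed $\sigma$, (19) is quadratic in $\mu$, with leading coefficient $\kappa M\ne0$. An eigenvector of the adjoint therefore involves at most two eigenvalues $\mu$. Its second component is nonzero, because the upper right entry of the matrix is nonzero. As $\mathcal V$ is separating, this component is not orthogonal to $\mathcal V$.

By the Hautus test, the finite-dimensional part is controllable by a finite-dimensional subspace of $\mathcal V$. Pole placement gives a feedback $\mathcal K$ that stabilizes this part and depends only on it. The full closed loop is then block triangular and exponentially stable. By (F4), it has maximal regularity in the norm $\sup_te^{\gamma_*(t-t')}\|\cdot\|_{W^{2,1}_6(Q_t)}$ on the half-line $t>t'$, for small $\gamma_*$.

The control enters (6) additively. So $Y=X-\hat X$ solves this stable linear system with a right side that vanishes at $Y=0$. Its Lipschitz constant from $W^{2,1}_6(Q_t)$ to $L^6(Q_t)$ is $O(r_*+\|Y\|)$. We set this right side equal to zero for $t>t''$ and apply the contraction principle. □

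We can now prove the main result.

**Theorem 1** *Assume (H1)–(H3) and (SP). Let $\mathcal V$ be separating, and let $(\phi_0,T_0)=(\phi_-,\bar T)$. For every $\delta>0$ there is $R>0$, independent of $\kappa$ and $E_\pm$, such that (CP) is solvable for all sufficiently large $t^*$ whenever*

$$\operatorname{dist}(E_+,E_-)\ge R\sqrt\kappa.$$

*In particular, the source can be supported in any given nonempty open set $\omega\subset\Omega$. If the Neumann spectrum is simple, it can be taken as $v_1(t)\chi_1(x)+v_2(t)\chi_2(x)$, with $\chi_1,\chi_2\in C_0^\infty(\omega)$ independent of $\delta$, $\kappa$ and $E_\pm$.*

**Proof:** Choose $k\le k_0$ with $C_1\sqrt k\le\delta/2$. Take $R$ and $(X^\kappa,v^\kappa)$ from Proposition 6.

*Step 1:* The curve $\mathcal C=\{(y,g(y)):\phi_-\le y\le\phi_m\}$ consists of equilibria for $v=0$, and it joins the initial state to $X_m$. By (SP) it lies in the interior of $\mathcal Y$. By (H2), Proposition 7 applies at each of its points. A finite covering gives constants that work for all stationary reference solutions on $\mathcal C$.

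For small $\epsilon>0$, choose points $X_0=(\phi_-,\bar u),X_1,\dots,X_N=X_m$ on $\mathcal C$ with $\|X_{i+1}-X_i\|_{\mathbb B}\le\epsilon$ and $N\le C/\epsilon$. If the state is within $\epsilon$ of $X_i$, the feedback with reference $X_{i+1}$ brings it within $\epsilon$ of $X_{i+1}$ in a fixed time. We thus arrive within $\epsilon$ of $X_m$. Throughout, the state stays within $C\epsilon$ of $\mathcal C$, and

$$|v|\le C\epsilon,\qquad\|v\|_{L^2}^2\le CN\epsilon^2\le C\epsilon.$$

*Step 2:* Fix $t''<t_1$ such that $X^\kappa$ is an admissible reference solution for Proposition 7 at $X_m$ up to time $t''$. For all sufficiently negative $t'$ we have $\|X^\kappa(t')-X_m\|_{\mathbb B}\le\epsilon$. Relabel the current time as $t'$, and apply the feedback with reference $(X^\kappa,v^\kappa)$ until $t''$. The deviations of state and control are at most $C\epsilon e^{-\gamma_*(t-t')}$.

On $[t'',t_1]$, use $v^\kappa$ itself. The deviation at $t''$ tends to zero as $t'\to-\infty$. By (F4), so does the deviation on $[t'',t_1]$.

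Choosing first $\epsilon$ and then $t'$, we meet all the inequalities in (CP) strictly. The control is piecewise continuous in time, with values in a finite-dimensional subspace of $\mathcal V$. Cutting off and mollifying in time preserves these inequalities, by (F4). Any larger $t^*$ is obtained by first waiting at the initial equilibrium. The last assertions follow from Proposition 1. □

This settles how small the terminal and heat source terms of the cost in [11] can be made for two-phase targets, when the interface is thin and the final time is free.

**Corollary** *Assume (H1)–(H3), let $\mathcal V$ be separating, and start from $(\phi_-,\bar T)$. Let $\hat\phi=\phi_+$ on a measurable set $E\subset\Omega$ of positive measure, and $\hat\phi=\phi_-$ elsewhere. Let $j(\kappa)$ be the infimum of*

$$\|\phi(t^*)-\hat\phi\|_{L^2(\Omega)}^2+\|v\|_{L^2(Q)}^2$$

*over all $t^*$ and all $\mathcal V$-valued controls whose insulated solutions obey (5). If (SP) holds, then $j(\kappa)\to0$ as $\kappa\to0$. Otherwise $j(\kappa)\ge(\phi_+-\phi_m)^2|E|$ for all $\kappa$.*

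**Proof:** Apply Theorem 1 to nonempty compact sets $E_+\subset E$ and $E_-\subset\overline\Omega\setminus E$ that fill $\Omega$ up to a small measure. The lower bound follows from Proposition 2(i). □

Finally, we show that an existing pattern can be replaced by another. Suppose that $\bar T$ is a melting temperature with nonzero latent heat:

$$\Psi(\phi_+)=\Psi(\phi_-)=0,\qquad\int_{\phi_-}^{\phi_+}\lambda(y)\,dy\ne0.\tag{24}$$

We consider $\phi_0,T_0\in C^2(\overline\Omega)$, with $T_0>0$ and zero normal derivatives, such that

$$\phi_--\epsilon_0\le\phi_0\le\phi_++\epsilon_0,\qquad\kappa|\Delta\phi_0|\le C_0,\qquad\|1/T_0-\bar u\|_{W^{2,6}}\le\epsilon_0,\tag{25}$$

$$\int_\Omega\Big(\frac\kappa2|\nabla\phi_0|^2+\Psi(\phi_0)\Big)\le\epsilon_0,\qquad\phi_0\le\phi_-+\epsilon_0\ \text{ on }\Omega\cap B(x_0,L\sqrt\kappa),\tag{26}$$

for some $x_0\in\overline\Omega$. For suitable $C_0$ and small $\kappa$, this includes the usual diffuse profile across any smooth closed interface in $\Omega$, at temperature $\bar T$.

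**Theorem 2** *Assume (H1)–(H3), (SP) and (24), and let $\mathcal V$ be separating. For all $\delta,C_0>0$ there are $\epsilon_0,L,\kappa_0>0$ such that, for $\kappa\le\kappa_0$, the conclusion of Theorem 1 holds for all initial data satisfying (25) and (26).*

**Proof:** We erase the initial pattern by a small change of temperature. Constants in Steps 1 and 2 are independent of $\kappa$.

*Step 1:* The integral of $f(\cdot,u)$ between its zeros in $I_-$ and $I_+$ vanishes at $u=\bar u$, and its derivative there is $-\int\lambda\ne0$. It is therefore negative for one of the values $\tilde u=\bar u\pm\epsilon_0$. Put $\eta=u-\tilde u$ and use the feedback $v=k_0\chi\langle\eta\rangle$.

Let $r\le r_0$. As long as $|u-\bar u|\le r$, comparison keeps $\phi$ in $[\phi_--d,\phi_++d]$, where $\Psi\ge0$. Replacing $\bar u$ by $\tilde u$ changes $\Psi$ by $O(\epsilon_0)$, so (23) gives

$$\iint(\phi_t^2+\eta^2)\,dx\,dt\le C\epsilon_0.\tag{27}$$

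Extend $\phi$ and $\eta$ by their initial values to $t<0$. By (25) and (F2), applied to $\phi-\phi_0$, the derivative $\phi_t$ is bounded in $L^{12}(Q_t)$. Interpolation with (27) shows that $\phi_t$ and $\eta$ are $O(\epsilon_0^{1/10})$ in $L^6(Q_t)$. Now apply (F2) to $\eta-\eta(0)$, using

$$\rho\eta_t-M\Delta\eta=\lambda(\phi)\phi_t-k_0\chi\langle\eta\rangle+(\rho-u^{-2})\eta_t.$$

After taking the supremum over $t$, the last term is absorbed if $r$ is fixed small enough. We obtain

$$\|\eta\|_{W^{2,1}_6(Q_t)}\le C\epsilon_0^{1/10}.\tag{28}$$

For small $\epsilon_0$, the inequality $|u-\bar u|<r$ therefore never fails. The solution is global and stays in the interior of $\mathcal Y$, and the control is as small as we wish in $L^\infty\cap L^2$. By (28), $\eta$ is uniformly Hölder continuous. Together with (27), this shows that $\eta(t)\to0$ uniformly.

*Step 2:* Put $\phi_\flat=\phi_-+d$. Choose a smooth bistable function $\tilde f$ with simple zeros $z_1<z_2<z_3=\phi_++d$ such that

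$$z_1<\phi_\flat<z_2,\qquad\tilde f>f(\cdot,\tilde u)\ \text{ on }[z_1,z_3],\qquad\int_{z_1}^{z_3}\tilde f<0.$$

To obtain it, raise $f(\cdot,\tilde u)$ slightly and continue it by a small positive function up to $z_3$.

By the invasion theorem of Aronson and Weinberger [2, Section 6], the following holds for some $L_0$. The solution of $z_t=\Delta z+\tilde f(z)$ in $\mathbb R^3$ that starts from $\phi_\flat$ in $B(0,L_0)$ and from $z_3$ elsewhere tends to $z_1$ locally uniformly. Fix $\tau\ge1$ with $z(\cdot,\tau)<\phi_\flat$ on $\overline B(0,L_0+1)$.

Divide time into intervals of length $\tau$. Call an interval *good* if $f(\cdot,u(x,t))\le\tilde f$ on $[z_1,z_3]$ throughout it. In every other interval $|\eta|$ somewhere exceeds a fixed positive number. By (27) and (28), there are at most $N$ such intervals, with $N$ independent of $\kappa$.

Let $U(x,a)$ be the ball of radius $a\sqrt\kappa$ about $x$ in the path metric of $\overline\Omega$. For small $\kappa$ and some $L_1$, two statements hold at every $x\in\overline\Omega$.

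(a) If $\phi\le\phi_\flat$ on $U(x,L_0)$ at the start of a good interval, then $\phi\le\phi_\flat$ on $U(x,L_0+1)$ at its end.

(b) If $\phi\le\phi_\flat$ on $U(x,L_1)$ at the start of any interval, then $\phi(x)\le\phi_\flat$ at its end.

For (a), compare $\phi$ with the Neumann solution for $\tilde f$ that starts from $\phi_\flat$ on $U(x,L_0)$ and from $z_3$ elsewhere. Suppose the required bound for this solution fails along a sequence $\kappa\to0$, and rescale by $\sqrt\kappa$ about the centers. A subsequence converges to a solution on $\mathbb R^3$, or on a half-space whose closure contains the origin. In the second case, reflect it evenly. In both cases its initial value is at most $z(\cdot,0)$, which contradicts the choice of $\tau$.

For (b), let $y'=\max_{|u-\bar u|\le r}f(y,u)$ with $y(0)=\phi_\flat$, so that $y(\tau)<\phi_\flat$. The function $(\phi-y)_+$ is a subsolution for $\partial_t-\kappa\Delta-C$. By (F3), its value at $x$ at the end of the interval is at most $Ce^{C\tau-L_1^2/(C\tau)}$. This is less than $\phi_\flat-y(\tau)$ for large $L_1$.

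Take $L=L_0+NL_1$ and $\epsilon_0\le d$. Initially $\phi\le\phi_\flat$ on $U(x_0,L)$. The radius parameter grows by $1$ in each good interval, and decreases by at most $L_1$ in each of the others. After a finite time, $\phi\le\phi_\flat$ on all of $\overline\Omega$.

*Step 3:* From then on, $\phi$ stays in $I_-$. Since $\eta\to0$ uniformly, $\phi$ tends uniformly to the zero $\tilde\phi$ of $f(\cdot,\tilde u)$ in $I_-$. Applying (F2) as in Step 1, with upper limits in place of suprema, we get $X(t)\to(\tilde\phi,\tilde u)$ in $\mathbb B$. For small $\epsilon_0$, this equilibrium lies on $\mathcal C$ or on a short prolongation of it, which is inside $\mathcal Y$ and on which $\lambda\ne0$.

The proof of Theorem 1 now applies from any sufficiently late time. Its duration does not depend on that time, so every sufficiently large $t^*$ is obtained. □
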